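# Causal vs. anticausal merging beyond second moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Maximum Entropy (CMAXENT) merges partial information about covariates and a discrete target into one model, which depends on whether the covariates are taken to be causes or effects. For a binary target with known first and second moments, Garrido Mejia et al. proved that the two decision boundaries are parallel, and suggested that further moments reduce the asymmetry. We determine how much agreement survives.

For any constraints, the two merges have the same class probabilities and satisfy one entropy inequality. We prove that there is no other restriction. Every pair of positive finite distributions with these two properties is reproduced, to any accuracy, by merging all moments up to order four of real covariates. It is also reproduced by merging all bivariate distributions of three covariates and the target.

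Consequently, on data from the causal merge, the anticausal merge can have error $1-\varepsilon$ when the Bayes error is $\varepsilon$. The opposite mistake costs much less. On data from the anticausal merge with Bayes error $\delta$, the worst-case error of the causal merge is $(1+o(1))\,\delta\log(1/\delta)/\log\log\log(1/\delta)$.

## 1 Introduction

Predictors of a common target are often built from datasets that each contain only some of the covariates. Their statistics do not determine a joint distribution, so merging them requires a further principle. Maximum entropy is one such principle [2]. Its causal version, CMAXENT, maximises the entropy of the cause first and the conditional entropy of the effect second [3, 4]. The same statistics therefore have a causal merge and an anticausal merge.

Garrido Mejia, Blöbaum, Schölkopf and Janzing [1] compared these merges for a binary target. With all first and second moments known, they obtained logistic regression and linear discriminant analysis, and proved that the decision boundaries are parallel. One of their reasons for stopping at order two is the expectation that additional moments bring the two directions closer [1, Section 3].

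How much of this agreement extends to richer statistics? We show that a single inequality extends, and that nothing else does once we observe fourth moments or complete bivariate distributions.

The closest earlier work besides [1] is [5], which shows that second order models for different causal orders form different families. Ng and Jordan [6] compare generative and discriminative classifiers, but their discriminative learner sees complete samples of the covariates. Error guarantees from moment constraints alone are known for other rules, such as minimum information [7] and minimax risk classifiers [8]. We know of no earlier characterisation of the pairs that CMAXENT produces.

Our inequality is a short consequence of the Pythagorean inequality of Csiszár and Topsøe [9, 10], and the main work is its converse. The converse is related in spirit to the universality of three-way transportation polytopes [11] and of spin models [12]. Those results represent one polytope or one Gibbs distribution, whereas we must control two optimisers whose statistics agree exactly. We borrow two ideas. A small mass placed far away can adjust moments [13, Chapter 12], and a global condition can be verified by pairwise checks that reveal nothing else [14].

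Our contributions are as follows.

- We characterise, up to arbitrarily small total variation error, all pairs of causal and anticausal merges, for any finite number of classes.
- We show that fourth moments, or bivariate distributions with three covariates, already produce all such pairs. Neither second moments nor bivariate distributions with two covariates do.
- For a binary target, we find the worst-case classification error caused by assuming the wrong direction. It approaches one in one direction and has a sharp vanishing rate in the other.

Section 2 defines the merges, Section 3 states the characterisation, and Section 4 gives the error bounds. Section 5 discusses their scope. The appendices contain the proofs.

## 2 Notation and preliminaries

### 2.1 Notation

The target $Y$ takes values in $\mathcal Y=\{1,\dots,K\}$, with $K\ge2$. The covariates $X$ take values in a space $\mathcal X$ that is finite or equal to $\mathbb R^d$. We identify distributions with their densities for counting or Lebesgue measure.

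We write $H$ for entropy, $D$ for relative entropy, $J(p,q)=D(p\|q)+D(q\|p)$, and $\|\cdot\|$ for the $L^1$ norm. Logarithms are natural. The classifier of a joint distribution $P$ predicts a label maximising $P(y\mid x)$. Its error probability on data from $R$ is $\operatorname{err}_R(P)$.

### 2.2 Causal Maximum Entropy with general constraints

A *constraint system* consists of linear spaces $\mathcal G\subseteq\mathcal F$ of functions on $\mathcal X$, with $1\in\mathcal G$. We observe the expectation of every function in
$$\mathcal V=\{(x,y)\mapsto f(x)+g_y(x):\ f\in\mathcal F,\ g_1,\dots,g_K\in\mathcal G\}.$$
Two systems are of particular interest.

- **Moments, $\mathsf{Mom}_m$.** Here $\mathcal X=\mathbb R^d$, and $\mathcal F,\mathcal G$ are the polynomials of degree at most $m$ and $m-1$, respectively. Section 3 of [1] treats $\mathsf{Mom}_2$.
- **Marginals, $\mathsf{Mar}_m$.** Here the covariates have finite alphabets, and $\mathcal F,\mathcal G$ are spanned by the functions of at most $m$ and $m-1$ covariates, respectively. Thus we observe the distribution of any $m$ of the variables, the target included.

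The **causal merge** $P$ is found in two steps. First, $P_X$ maximises $H(X)$ subject to the constraints in $\mathcal F$. Then $P(y\mid x)$ maximises $H(Y\mid X)$, given $P_X$ and all the constraints.

The **anticausal merge** $Q$ maximises $H(X\mid Y)$ subject to all the constraints. Since these fix the distribution of $Y$, it also maximises $H(X,Y)$. As in [1, Section 3], the covariates form one block, within which dependence is allowed.

These problems need not have solutions. We call $(P,Q)$ a *pair of merges* if both exist for the same observed expectations and have finite entropy. Both then satisfy the constraints, so data from either one lead to the same pair. In our constructions we prove existence and uniqueness.

## 3 Attainable pairs of merges

### 3.1 A necessary condition

Define
$$\Gamma(P,Q)=H_Q(Y\mid X)-H_P(Y\mid X)-D(P\|Q)-D(Q_X\|P_X).\tag{1}$$
By the chain rule,
$$\Gamma(P,Q)=H_Q(Y\mid X)-\mathbb E_P[-\log Q(Y\mid X)]-J(P_X,Q_X).\tag{2}$$

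**Proposition 1 (Entropy inequality).** *For every constraint system, every pair of merges satisfies $P_Y=Q_Y$ and $\Gamma(P,Q)\ge0$.*

### 3.2 The condition is sufficient

To state the converse, we need to compare pairs on different covariate spaces.

**Definition 2 (Templates and copies).** A *template* is a pair $(P^\circ,Q^\circ)$ of strictly positive distributions on $\mathcal S\times\mathcal Y$, with $\mathcal S$ finite. A pair $(P,Q)$ on $\mathcal X\times\mathcal Y$ is an *$\varepsilon$-copy* of it if there are distributions $\kappa_s$ on $\mathcal X$, concentrated on disjoint sets, such that
$$\|P-\kappa P^\circ\|\le\varepsilon,\qquad \|Q-\kappa Q^\circ\|\le\varepsilon .$$
Here $(\kappa R)(x,y)=\sum_sR(s,y)\kappa_s(x)$.

In an exact copy, $X$ encodes the state $s$ together with noise that is irrelevant to $Y$. The encoding is the same in both merges.

**Theorem 3 (Characterisation of pairs of merges).** *For a template $(P^\circ,Q^\circ)$, the following are equivalent.*

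*(a) $P^\circ_Y=Q^\circ_Y$ and $\Gamma(P^\circ,Q^\circ)\ge0$.*

*(b) For every $\varepsilon>0$, some $\varepsilon$-copy is a pair of merges for some constraint system.*

*(c) For every $\varepsilon>0$ and every $m\ge2$, some $\varepsilon$-copy is a pair of merges for $\mathsf{Mar}_m$ with $m+1$ covariates.*

*(d) For every $\varepsilon>0$ and every even $m\ge4$, some $\varepsilon$-copy with smooth positive densities is a pair of merges for $\mathsf{Mom}_m$ in some dimension.*

*Remark 4 (The ranges are optimal).* With at most $m$ covariates, $\mathsf{Mar}_m$ determines the distribution of $X$. Both merges then solve the same problem, so $P=Q$.

For $\mathsf{Mom}_2$ and binary $Y$, the two log-odds are affine functions of the same linear form [1, Section 3.4]. Their slopes have the same sign, since both reproduce the covariance of that form with $Y$. The merges therefore rank inputs identically. The template used for Theorem 5 below ranks two states in opposite orders, so (d) fails for $m=2$.

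The construction first adds rare, distant lattice points to the template until the first and second moments of its two members agree. A separation argument shows that the sign of $\Gamma$ is the only obstruction. We then write the lattice point as a sum of three covariates, which turns equal moments into equal bivariate marginals. Auxiliary labels make the required covariate distribution the one of maximum entropy. Secret sharing raises the order from $2$ to $m$, and narrow polynomial wells give real covariates.

## 4 Misspecified causal direction

In this section $Y$ is binary. The data come from one merge and we classify with the other.

### 4.1 Causal data

**Theorem 5 (The anticausal merge can be almost always wrong).** *Consider $\mathsf{Mom}_m$ with $m\ge4$ even, or $\mathsf{Mar}_m$ with $m\ge2$ and $m+1$ covariates. For every $\varepsilon>0$ there is a pair of merges, with class probabilities within $\varepsilon$ of $1/2$, such that*
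$$\operatorname{err}_P(P)\le\varepsilon,\qquad \operatorname{err}_P(Q)\ge1-\varepsilon .$$

*Remark 6.* By (2), the log-loss of $Q$ on data from $P$ never exceeds $\log2$. The anticausal predictor in Theorem 5 must therefore report probabilities close to $1/2$ on most inputs, and slightly on the wrong side.

### 4.2 Anticausal data

Let $\Psi(\delta)$ be the supremum of $\operatorname{err}_Q(P)$ over all constraint systems and all pairs of merges with Bayes error $\operatorname{err}_Q(Q)\le\delta$.

**Theorem 7 (Sharp error bound for the causal merge).** *As $\delta\to0$,*
$$\Psi(\delta)=(1+o(1))\,\frac{\delta\,\log(1/\delta)}{\log\log\log(1/\delta)} .$$
*The same formula holds if the supremum is restricted to any one of the families in Theorem 5, with $m$ fixed.*

Thus, whenever the causal merge exists, it classifies well on every nearly noiseless anticausal model with the same statistics. Theorem 5 rules out any such guarantee in the other direction.

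### 4.3 Do more constraints reduce the asymmetry?

The asymmetry disappears once the constraints determine the distribution of $X$. Before that point it need not decrease, even for a fixed data distribution.

**Corollary 8 (Asymmetry at exactly one order).** *For every $m\ge2$ and $\varepsilon>0$, there is a distribution of $m+1$ covariates and a binary target with the following property. Its two merges under $\mathsf{Mar}_k$ are identical for every $k\ge1$ other than $m$, and satisfy the conclusion of Theorem 5 for $k=m$.*

## 5 Discussion

The parallel boundaries found in [1] are special to second moments. Beyond them, the two merges are related only by their class probabilities and by $\Gamma\ge0$. Questions about their worst-case behaviour that are stable in total variation thus reduce to questions about finite templates. Theorems 5 and 7 each need a template with only four states.

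These are worst-case results for exact expectations, with errors measured under the two merged models. The constructions use rare extreme inputs, and we give no bounds on the alphabet sizes in (c) or the dimension in (d). We do not determine how far the merges can differ with fourth moments of only two real covariates.

## A Derivation of the necessary condition

**Proof of Proposition 1.** We recall the argument of [9, 10]. Let $q$ maximise entropy over a convex set containing $p$, with both entropies finite. For $q_t=(1-t)q+tp$ and $0<t<1$,
$$H(q)\ge H(q_t)=(1-t)H(q)+tH(p)+(1-t)D(q\|q_t)+tD(p\|q_t).$$
Hence $D(p\|q_t)\le H(q)-H(p)$. Letting $t\to0$ and using lower semicontinuity gives $D(p\|q)\le H(q)-H(p)$.

Now $P$ is feasible for the anticausal problem, and $Q_X$ is feasible for the first causal step. Therefore
$$D(P\|Q)\le H(Q)-H(P),\qquad D(Q_X\|P_X)\le H(P_X)-H(Q_X).$$
Adding these gives $\Gamma\ge0$. Finally, $P_Y=Q_Y$ because $1\in\mathcal G$. ∎

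**Lemma 9 (Limits of copies).** *Let $(P,Q)$ run through $\varepsilon$-copies of a template, with $\varepsilon\to0$. Then $\limsup\Gamma(P,Q)\le\Gamma(P^\circ,Q^\circ)$. If the classifiers of the template have no ties, the errors of both classifiers under both distributions converge to those of the template.*

*Proof.* For any joint distributions $R,R'$, the triangle inequality gives
$$\mathbb E_{R'}\|R(\cdot\mid X)-R'(\cdot\mid X)\|\le2\|R-R'\|.$$
Every state of the template has positive mass. Hence $P(\cdot\mid X)\to P^\circ(\cdot\mid s)$ and $Q(\cdot\mid X)\to Q^\circ(\cdot\mid s)$ in $\kappa_s$-probability, for each $s$. This proves convergence of the conditional entropies and, when there are no ties, of the errors.

Choose $\pi:\mathcal X\to\mathcal S$ equal to $s$ on the set carrying $\kappa_s$. The laws of $(\pi(X),Y)$ under $P$ and $Q$ converge to the template. By data processing, the limit inferior of each divergence in (1) is at least its value for the template. ∎

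Proposition 1 and Lemma 9 prove (b)⇒(a) in Theorem 3. Each of (c) and (d) implies (b). It remains to derive (c) and (d) from (a).

## B Matched pairs

We also use the term $\varepsilon$-copy when the finite pair being copied has zeros. Copies compose, and their errors add.

Call $(P,Q)$ *matched* if $P$ and $Q$ give the same finite expectation to every function in $\mathcal V$, and
$$P(y\mid x)=\frac{e^{g_y(x)}}{\sum_{y'}e^{g_{y'}(x)}},\qquad Q(x,y)=P_X(x)\,e^{\psi(x,y)}\tag{3}$$
for some $g_y\in\mathcal G$ and $\psi\in\mathcal V$. No form is imposed on $P_X$.

**Lemma 10 (Recognising merges).** *Suppose that $(P,Q)$ is matched and*
$$P_X=e^{f_0}\,\mathbf 1\{f_1=0\}\quad\text{with } f_0,f_1\in\mathcal F,\ f_1\ge0.\tag{4}$$
*Then $P$ and $Q$ are the unique causal and anticausal merges of their common expectations.*

*Proof.* Every feasible distribution has $\mathbb Ef_1=0$, so it is concentrated on $\{f_1=0\}$. For $R$ feasible in the first causal step, the second causal step and the anticausal problem, respectively, we have
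$$\begin{aligned}
H(R_X)&=-\mathbb E_Pf_0-D(R_X\|P_X),\\
H_R(Y\mid X)&=H_P(Y\mid X)-D(R\|P),\\
H(R)&=-\mathbb E_Q[f_0+\psi]-D(R\|Q).
\end{aligned}$$
The second line uses $R_X=P_X$ and $\mathbb E_Rg_Y(X)=\mathbb E_Pg_Y(X)$. Each expression is maximised exactly when its divergence vanishes. ∎

**Lemma 11 (Projection, see [9]).** *Let $\bar Q$ and $R$ be strictly positive distributions on a finite set $\Omega\times\mathcal Y$. There is a distribution $Q'=\bar Qe^{\psi'}$, with $\psi'\in\mathcal V$, that has the same $\mathcal V$-expectations as $R$ and satisfies $\|Q'-\bar Q\|^2\le2D(R\|\bar Q)$.*

*Proof.* Minimise $D(\cdot\|\bar Q)$ among distributions with the expectations of $R$. The minimiser is strictly positive, since otherwise the derivative towards $R$ would be $-\infty$. The Lagrange conditions give its form, and Pinsker's inequality gives the bound. ∎

**Lemma 12 (Changing the covariate distribution).** *Let $(P,Q)$ be matched on a finite space, and let strictly positive distributions $w$ tend to $P_X$. For $w$ close enough to $P_X$, there are matched pairs $(P',Q')$ with $P'_X=w$, and they tend to $(P,Q)$.*

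*Proof.* Use (3) to define $P(y\mid x)$ everywhere, and put
$$P'=w(x)P(y\mid x),\qquad \bar Q\propto we^{\psi},\qquad R=P'+Q-P.$$
Then $R$ has the expectations of $P'$. On the support of $P_X$, both $R$ and $\bar Q$ tend to $Q>0$. Off that support, $R=P'$ is positive and tends to zero, while $\log(R/\bar Q)$ stays bounded. So $R$ is eventually positive and $D(R\|\bar Q)\to0$. Apply Lemma 11. ∎

## C Construction for known marginals

We prove (a)⇒(c). First we reduce to the case $\Gamma>0$.

For $a,b\in(0,1)$, let $\mathsf T(a,b)$ be the following template. The state $S$ is uniform on $\mathcal Y$. The label equals $S$ with probability $a$ under $P^\circ$ and $b$ under $Q^\circ$, and is otherwise uniform on the remaining labels. Both class distributions are uniform, and (2) gives
$$\Gamma(\mathsf T(a,b))=(a-b)\log\frac{(K-1)b}{1-b}.\tag{5}$$
When templates are mixed on disjoint state spaces, with the same weights in both members, $\Gamma$ is averaged with those weights. By mixing in a small amount of $\mathsf T(3/4,2/3)$, we may therefore assume $\Gamma(P^\circ,Q^\circ)>0$.

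### C.1 Matching first and second moments

We construct arbitrarily accurate copies with finite support in a lattice $\mathbb Z^N$. They will be matched for the system in which $\mathcal F$ consists of the polynomials of degree at most two and $\mathcal G$ of the affine functions.

Put $n=|\mathcal S|+2K$ and $N=n+2$, and consider the points
$$s=(z,u,v)\in\mathcal L=\mathbb Z^n\times\mathbb Z\times\{0,1\}.$$
Identify the $k$th state of the template with $(e_k,0,0)$. Choose linear forms $g_y,h_y$ in $z$ with
$$g_y(e_k)=\log P^\circ(y\mid k),\qquad h_y(e_k)=\log\frac{Q^\circ(k,y)}{P^\circ(k)}\qquad(k\le|\mathcal S|).$$
Using the $2K$ spare coordinates, make these $2K$ forms linearly independent. Set $\psi^*(s,y)=uv+h_y(z)$, which belongs to $\mathcal V$.

For $s\in\mathcal L$, define measures on $\{s\}\times\mathcal Y$ by
$$p_s(y)=\frac{e^{g_y(z)}}{\sum_{y'}e^{g_{y'}(z)}},\qquad q_s(y)=e^{\psi^*(s,y)},$$
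and let $\rho_s$ be the total mass of $q_s$. Note that $P^\circ=\sum_kP^\circ(k)p_k$ and $Q^\circ=\sum_kP^\circ(k)q_k$.

Let $V$ be the finite-dimensional space of restrictions of $\mathcal V$ to $\mathcal L\times\mathcal Y$. Define functionals on $V$ by
$$a_s(\psi)=\frac{\int\psi\,d(q_s-p_s)}{1+\rho_s},\qquad b(\psi)=\mathbb E_{P^\circ}\psi-\mathbb E_{Q^\circ}\psi .$$
By (2) and the definition of $h_y$,
$$b(\psi^*)=\Gamma(P^\circ,Q^\circ)>0.\tag{6}$$

**Lemma 13 (Corrections of small mass).** *For every $\varepsilon>0$, the functional $b/\varepsilon$ lies in the convex hull of $\{0\}\cup\{a_s:s\in\mathcal L\}$.*

*Proof.* Otherwise, separation in finite dimension gives a nonzero $\psi\in V$ with
$$b(\psi)\le0,\qquad a_s(\psi)\ge b(\psi)/\varepsilon\quad\text{for all }s\in\mathcal L.\tag{7}$$
Write $\theta=(z,u)$. On the slice $v=j$ we have
$$\psi(s,y)=\alpha(\theta)+\ell_y^j(\theta)+c_y^j .$$
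Here $\alpha$ is a quadratic form, the $\ell_y^j$ are linear forms, and the $c_y^j$ are constants. The difference $\ell_y^1-\ell_y^0$ comes from terms of degree two, so it does not depend on $y$.

Put $h_y^j(\theta)=h_y(z)+ju$. For each $j$, the $2K$ forms $g_y,h_y^j$ are independent. The open cones
$$\begin{aligned}
\mathcal A_y^j&=\{h_y^j>0,\ \ h_y^j>h_{y'}^j\text{ for all }y'\ne y\},\\
\mathcal B_y^j&=\{h_{y'}^j<0\text{ for all }y',\ \ g_y>g_{y'}\text{ for all }y'\ne y\}
\end{aligned}$$
are therefore nonempty. Take a lattice point $\theta$, put $s=(M\theta,j)$, and let the integer $M$ tend to infinity. Since $\psi$ grows polynomially in $M$ and the other weights decay exponentially,
$$a_s(\psi)=\begin{cases}\ \ \psi(s,y)+o(1),&\theta\in\mathcal A_y^j,\\-\psi(s,y)+o(1),&\theta\in\mathcal B_y^j.\end{cases}\tag{8}$$

*The quadratic part.* By (7), the expressions in (8) are bounded below. Lattice directions are dense, so $\alpha\ge0$ on each $\mathcal A_y^j$ and $\alpha\le0$ on each $\mathcal B_y^j$. If $\theta\in\mathcal B_y^j$ and the values $h_{y'}^j(\theta)$ are distinct, then $-\theta$ lies in some $\mathcal A_{y'}^j$. As $\alpha$ is even, it vanishes on a nonempty open set. Hence $\alpha=0$.

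*The linear part.* Now (8) gives $\ell_y^j\ge0$ on the closure of $\mathcal A_y^j$, and $\ell_y^j\le0$ on the closure of $\mathcal B_y^j$. The first condition and Farkas' lemma give
$$\ell_y^j=\lambda_y^jh_y^j+\sum_{y'\ne y}\mu_{y'}(h_y^j-h_{y'}^j)$$
with nonnegative coefficients. The closure of $\mathcal B_y^j$ contains a point where $h_y^j=0$, all other $h_{y'}^j$ equal $-1$, and all $g_{y'}$ vanish. Evaluating there shows that every $\mu_{y'}$ is zero. Consequently
$$\ell_y^1-\ell_y^0=(\lambda_y^1-\lambda_y^0)h_y+\lambda_y^1u .$$
This does not depend on $y$, the forms $h_1,\dots,h_K,u$ are independent, and $K\ge2$. So all the $\lambda_y^j$ equal one number $\lambda\ge0$, and $\psi=\lambda\psi^*+c_y^v$.

*The constants.* The template lies in the slice $v=0$ and has $P^\circ_Y=Q^\circ_Y$. Thus $b(\psi)=\lambda b(\psi^*)$, and (6) and (7) force $\lambda=0$. Then (7) says $a_s(\psi)\ge0$ for all $s$. The two cases of (8) give $c_y^j\ge0$ and $c_y^j\le0$. Hence $\psi=0$, a contradiction. ∎

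By the lemma, $b=\sum_s\gamma_sa_s$ for finitely many $\gamma_s\ge0$ with $\sum_s\gamma_s\le\varepsilon$. The measures
$$P^\circ+\sum_s\frac{\gamma_s\,p_s}{1+\rho_s},\qquad Q^\circ+\sum_s\frac{\gamma_s\,q_s}{1+\rho_s}$$
therefore give the same integral to every function in $\mathcal V$. In particular they have the same mass, which lies in $[1,1+\varepsilon]$. After normalisation they satisfy (3) with $\psi=\psi^*$, so they form a matched $2\varepsilon$-copy.

### C.2 From equal moments to equal bivariate marginals

Translate the pair from C.1 so that it is supported in a box $B=\{0,\dots,b_0\}^N$. By Lemma 12, we may assume that this pair $(P,Q)$ is strictly positive on $B\times\mathcal Y$, and that the covariate probabilities of $P$ are rational.

For $x=(x_1,x_2,x_3)\in(\mathbb Z^N)^3$, put $s(x)=x_1+x_2+x_3$. For a large integer $T$, let
$$I=\{1,\dots,T\}^{2N},\qquad \Omega=\{x:(x_1,x_2)\in I,\ s(x)\in B\}.$$
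Let $\kappa_s$ be uniform on the $|I|$ points of $\Omega$ with sum $s$. Affine functions of $s(x)$ are sums of functions of one covariate, and quadratic functions of $s(x)$ are sums of functions of two. So $(\kappa P,\kappa Q)$ has the form (3) for $\mathsf{Mar}_2$. We now correct its marginals.

Write $\nabla_jF(s)=F(s-e_j)-F(s)$. Suppose that a function $c$ supported in $B$ is orthogonal to all polynomials of degree less than $k$. Its generating polynomial $\sum_sc(s)\zeta^s$ is then a combination of the products $(\zeta-\mathbf 1)^\alpha$ with $\alpha\in B$ and $|\alpha|\ge k$. Splitting off $k$ factors expresses $c$ as a finite sum of terms
$$\nabla_{j_1}\cdots\nabla_{j_k}F,$$
where every translate of $F$ occurring in the expansion is supported in $B$.

Using the $\ell^1$ distance, define the cutoff
$$\chi(x_1,x_2)=\min\Big\{1,\ T^{-1/2}\big(\operatorname{dist}((x_1,x_2),I^c)-2\big)_+\Big\}.$$
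For $k\in\{2,3\}$, let $c^\#$ be obtained by replacing each term above by
$$\nabla^{(1)}_{j_1}\cdots\nabla^{(k)}_{j_k}\big[\chi(x_1,x_2)\,F(s(x))\big],$$
where $\nabla^{(i)}$ acts on $x_i$. Then $c^\#$ is supported in $\Omega$, and its sum over any one of $x_1,\dots,x_k$ vanishes. Since $\chi$ is $T^{-1/2}$-Lipschitz,
$$c^\#(x)=\chi(x_1,x_2)\,c(s(x))+O(T^{-1/2})\tag{9}$$
uniformly in $x$.

Let $\Delta_y=Q(\cdot,y)-P(\cdot,y)$ and $c=\sum_y\Delta_y$. Because $(P,Q)$ is matched, the construction applies to $c$ with $k=3$ and to each $\Delta_y$ with $k=2$. Define
$$E(\cdot,y)=\Delta_y^\#\quad(y<K),\qquad E(\cdot,K)=c^\#-\sum_{y<K}\Delta_y^\# .$$
All bivariate marginals of $E$ vanish. For a pair of covariates, we sum $c^\#$ over the third. For a pair $(X_i,Y)$, we sum over at least one of $x_1,x_2$.

Thus $R=\kappa P+E/|I|$ has the bivariate marginals of $\kappa P$. By (9), on $\Omega\times\mathcal Y$,
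$$|I|\,R(x,y)=(1-\chi)P(s(x),y)+\chi\,Q(s(x),y)+O(T^{-1/2}).$$
For large $T$, it follows that $R$ is positive and $\log(R/\kappa Q)$ is bounded independently of $T$. This logarithm is $O(T^{-1/2})$ wherever $\chi=1$, which is all but a fraction $O(T^{-1/2})$ of $I$. Hence $D(R\|\kappa Q)\to0$.

Lemma 11 now gives $Q'$ with $\|Q'-\kappa Q\|\to0$ such that $(\kappa P,Q')$ is matched for $\mathsf{Mar}_2$. The covariate probabilities of $\kappa P$ are rational.

### C.3 Making the covariate distribution maximise entropy

Let $(P,Q)$ be the pair from C.2, on finite alphabets $A_1,A_2,A_3$. Write $P_X(x)=W(x)/L$ with integers $0\le W(x)\le L$. We enlarge the three covariates to
$$(x_1,M),\qquad(x_2,M'),\qquad(x_3,b).$$
Here $M=(M_c)_{c\in A_3}$ and $M'=(M'_c)_{c\in A_3}$ are lists of $L$-element subsets of $\{1,\dots,2L\}$, and $b\in\{1,\dots,2L\}$. Call such a triple *valid* if
$$|M_c\cap M'_c|=W(x_1,x_2,c)\ \text{ for all }c,\qquad b\in M_{x_3},\qquad b\in M'_{x_3}.$$
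Each of these three conditions involves only two of the new covariates.

Let $\nu(x_1,x_2)\ge1$ count the pairs $(M,M')$ satisfying the first condition. Each such pair allows exactly $W(x)$ values of $b$. For $W(x)>0$, let $\kappa_x$ be uniform on the $\nu(x_1,x_2)W(x)$ valid extensions of $x$. For other $x$, choose any distribution on its extensions. The covariate density of $\kappa P$ is
$$\frac{\mathbf 1\{\text{valid}\}}{L\,\nu(x_1,x_2)} .$$
This has the form (4), with $f_1$ the number of violated conditions. The form (3) is inherited by $(\kappa P,\kappa Q)$.

It remains to compare marginals. Fix $x$ with $W(x)>0$. Under $\kappa_x$, the pair $(M,M')$ is uniform on a set determined by $(x_1,x_2)$. Moreover, $\kappa_x$ is invariant under permuting $\{1,\dots,2L\}$ separately for each $c$, with the permutation for $c=x_3$ also acting on $b$. This action is transitive on $\{(M,b):b\in M_{x_3}\}$, so $(M,b)$ is uniform on that set. The same holds for $(M',b)$, and each of $M,M',b$ alone is uniform.

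Hence the conditional law of any one or two new covariates, given $(X,Y)$, depends only on the corresponding old covariates. So $\kappa P$ and $\kappa Q$ have the same bivariate marginals. By Lemma 10 they are a pair of merges, which proves (c) for $m=2$.

### C.4 Raising the order

We use additive secret sharing. Let $X=(X_1,X_2,X_3)$ be the covariates from C.3, and regard their alphabets as cyclic groups. Let the keys $U_1,\dots,U_{m-2}$ be uniform on the product group, independent of each other and of $(X,Y)$. Put
$$(Z_1,Z_2,Z_3)=X+U_1+\dots+U_{m-2}.$$
The $m+1$ new covariates are $Z_1,Z_2,Z_3$ and the keys. They determine $X$, so they give an exact copy.

Consider any set of at most $m$ variables, possibly including $Y$. If it omits a key, its covariates are jointly uniform and independent of $Y$. If it contains every key, its law is determined by the law of at most two of $X_1,X_2,X_3,Y$. In both cases its law is the same under the two members of the pair.

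A function of one old covariate is a function of $m-1$ new ones, and a function of two old covariates is a function of $m$ new ones. Thus (3) and (4) hold for $\mathsf{Mar}_m$. Lemma 10 completes the proof of (c). ∎

## D Construction for known moments

We prove (a)⇒(d). Let $m=2r$ with $r\ge2$, and start from the pair in C.4.

### D.1 A positive pair on a grid

Replace covariate $i$ by the indicators $x_{i,a}$ of its possible values $a$. Let $d$ be the total number of indicators, and regard their vector as a point of the grid $G=\{0,\dots,r-1\}^d$. On the encoded points, the polynomials of degree at most $k$ are exactly the sums of functions of at most $k$ old covariates. So the pair is matched on $G$ for the polynomial constraints of order $m$.

It also satisfies (4). To see this, express $f_0$ and $f_1$ as polynomials, and add to $f_1$ a large multiple of $\sum_i(\sum_ax_{i,a}-1)^2$. This sum vanishes on $G$ exactly at the encoded points.

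Apply Lemma 12 with $w\propto e^{f_0-\lambda f_1}$ and $\lambda$ large. We obtain an arbitrarily accurate matched copy $(P,Q)$ on $G\times\mathcal Y$ with
$$P_X=e^{f},\qquad P(y\mid x)\propto e^{g_y(x)},\qquad Q=e^{f+\psi},$$
where $f\in\mathcal F$, $g_y\in\mathcal G$ and $\psi\in\mathcal V$ for $\mathsf{Mom}_m$.

Let $\omega(u)=u(u-1)\cdots(u-r+1)$. Reduction modulo each $\omega(x_i)$ preserves values on $G$ and does not increase total degree. We may therefore assume that $f,g_y,\psi$ have degree less than $r$ in each variable.

### D.2 From the grid to real covariates

For $0<t\le1$, put $\xi_i=\omega(x_i)/t$. When all $\beta_i<r$, the polynomial $x^\beta\xi^\alpha$ has leading monomial $x^{\beta+r\alpha}$. A basis of $\mathcal V$ thus consists of the functions
$$x^\beta\xi^\alpha\quad(|\beta|+r|\alpha|\le m),\qquad \mathbf 1\{y=c\}\,x^\beta\xi^\alpha\quad(|\beta|+r|\alpha|\le m-1,\ c<K),$$
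with all $\beta_i<r$. Let $\Phi_t$ list the nonconstant ones. The list includes each $\xi_i^2$.

Write $x=a+tz$, where $a$ is the nearest point of $G$. Up to null sets, this is a change of variables with constant Jacobian onto a set $\Omega_t$ of pairs $(a,z)$. As $t\to0$, the sets $\Omega_t$ increase to $\Omega_0=G\times\mathbb R^d$. Also $\Phi_t$ converges pointwise to the list $\Phi_0$ obtained by substituting $x=a$ and $\xi_i=\omega'(a_i)z_i$.

On $\Omega_t$, with constants $C$ independent of $t$,
$$|\xi|\ge2^{1-r}|z|,\qquad |x_i|^r\le C(1+t|\xi_i|).\tag{10}$$
The first bound holds because every root of $\omega$ other than $a_i$ is at distance at least $1/2$ from $x_i$. The second implies $|\Phi_t|\le C(1+|\xi|^2)$. It also bounds any fixed polynomial in $x$ of degree at most $m$ by $C(1+t^2|\xi|^2)$ in absolute value.

Let $j(x)=\sum_ij_1(x_i)$, where $j_1$ has degree less than $r$ and interpolates $\log|\omega'|$ on $\{0,\dots,r-1\}$. Define
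$$P_t(x,y)\propto e^{-|\xi|^2/2+j(x)+f(x)}\,\frac{e^{g_y(x)}}{\sum_{y'}e^{g_{y'}(x)}} .$$
Choose the coefficient vector $\theta^*$ so that, up to an additive constant,
$$\theta^*\cdot\Phi_t=-|\xi|^2/2+j+f+\psi .$$
It does not depend on $t$.

For small $t$ and all $\theta$ in a fixed small ball around $\theta^*$, the bounds above give $\theta\cdot\Phi_t\le C-|\xi|^2/4$. By (10),
$$(1+|\Phi_t|)\,e^{\theta\cdot\Phi_t}\le Ce^{-c|z|^2}\quad\text{on }\Omega_t\times\mathcal Y,\tag{11}$$
for some $c>0$. The same bound holds with the unnormalised density of $P_t$ in place of $e^{\theta\cdot\Phi_t}$. This justifies dominated convergence in all the limits below.

In the coordinates $(a,z,y)$, the density $P_t$ converges in $L^1$ to a density $P_0$. Under $P_0$, the pair $(a,Y)$ has law $P$, and $(\omega'(a_i)z_i)_i$ is an independent standard Gaussian vector. The density $Q_0\propto e^{\theta^*\cdot\Phi_0}$ has the same description with $Q$ in place of $P$. Independence and the matching of $(P,Q)$ give
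$$\mu_t:=\mathbb E_{P_t}\Phi_t\ \longrightarrow\ \mu_0:=\mathbb E_{P_0}\Phi_0=\mathbb E_{Q_0}\Phi_0 .$$

Consider the convex functions
$$F_t(\theta)=\log\sum_y\int_{\Omega_t}e^{\theta\cdot\Phi_t}-\theta\cdot\mu_t ,$$
where the integral includes the sum over $a$. Near $\theta^*$ they converge to $F_0$ pointwise, and hence locally uniformly. We have $\nabla F_0(\theta^*)=0$. Moreover $F_0$ is strictly convex, because $1$ and the entries of $\Phi_0$ are linearly independent on $G\times\mathbb R^d\times\mathcal Y$. So for small $t$, the function $F_t$ has an interior minimiser $\theta_t$, and $\theta_t\to\theta^*$.

Let $Q_t\propto e^{\theta_t\cdot\Phi_t}$. The equation $\nabla F_t(\theta_t)=0$ says that $Q_t$ has exactly the moments of $P_t$. By Lemma 10 with $f_1=0$, the smooth positive densities $(P_t,Q_t)$ are a pair of merges for $\mathsf{Mom}_m$.

By (11), $Q_t\to Q_0$ in $L^1$ in the coordinates $(a,z,y)$. Let $\kappa_a$ be the law of $a+tz$, where $z$ has its limiting Gaussian law given $a$, conditioned on $(a,z)\in\Omega_t$. These laws are concentrated on disjoint sets, and $\|P_t-\kappa P\|+\|Q_t-\kappa Q\|\to0$. This proves (d) and completes Theorem 3. ∎

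## E Derivation of the error bounds

### E.1 Proof of Theorem 5

For small $\gamma>0$ and $b<1/2$, mix $\mathsf T(1-\gamma,b)$ with weight $1-\gamma$ and $\mathsf T(3/4,2/3)$ with weight $\gamma$. By (5),
$$\Gamma=(1-\gamma)(1-\gamma-b)\log\frac b{1-b}+\frac{\gamma\log2}{12},$$
which is positive when $b$ is close enough to $1/2$. The template has balanced classes and no ties.

On the first component, $P^\circ$ predicts $S$ and $Q^\circ$ predicts the other label. Hence
$$\operatorname{err}_{P^\circ}(P^\circ)\le2\gamma,\qquad \operatorname{err}_{P^\circ}(Q^\circ)\ge(1-\gamma)^2 .$$
Take $2\gamma<\varepsilon$, and apply Theorem 3 and Lemma 9. ∎

### E.2 Proof of Theorem 7

Put $\tau=\log(1/\delta)$. Let $H_{\rm b}$ be the binary entropy, so that $H_{\rm b}(\delta)=(1+o(1))\delta\tau$.

**Upper bound.** Let $(P,Q)$ be a pair of merges with $\operatorname{err}_Q(Q)\le\delta$. By Proposition 1 and (2), $J(P_X,Q_X)$ is finite, so $P_X$ and $Q_X$ are equivalent. Put
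$$\rho(x)=\frac{P_X(x)}{Q_X(x)},\qquad \eta(x)=\min_yQ(y\mid x).$$
Then $J(P_X,Q_X)=\mathbb E_Q[(\rho-1)\log\rho]$ and $\mathbb E_Q\eta\le\delta$. Jensen's inequality gives $H_Q(Y\mid X)\le H_{\rm b}(\delta)$.

Let $\mathcal D$ be the set on which the two classifiers differ. On $\mathcal D$, the distribution $P(\cdot\mid x)$ gives probability at least $1/2$ to a label whose probability under $Q(\cdot\mid x)$ is $\eta(x)$. Dropping nonnegative terms in (2), we obtain
$$\mathbb E_Q\Big[\mathbf 1_{\mathcal D}\Big((\rho-1)\log\rho+\frac\rho2\log\frac1\eta\Big)\Big]\le H_{\rm b}(\delta).\tag{12}$$

Put $a=\frac14\log\tau$, which exceeds $1$ for small $\delta$. Where $\eta\le\tau^{-1/2}$, the inner expression in (12) is at least
$$\rho\log\rho+(a\rho-\log\rho)\ \ge\ -e^{-1}+1+\log a\ \ge\ \log a .$$
By Markov's inequality, $Q(\eta>\tau^{-1/2})\le\delta\sqrt\tau$. Therefore
$$\operatorname{err}_Q(P)\le\delta+Q(\mathcal D)\le\delta+\delta\sqrt\tau+\frac{H_{\rm b}(\delta)}{\log a}=(1+o(1))\frac{\delta\tau}{\log\log\tau}.$$

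**Lower bound.** Fix $c\in(0,1)$ and put $b=c^2\delta\tau/\log\log\tau$. A state consists of a type, common or rare, and an independent uniform label $S$. Define a template by the following table.

| Type | Mass under $Q^\circ$ | Mass under $P^\circ$ | $Q^\circ(Y\ne S\mid\text{state})$ | $P^\circ(Y\ne S\mid\text{state})$ |
|---|---|---|---|---|
| common | $1-b$ | $1-b/\log\tau$ | $c\delta$ | $\delta^2$ |
| rare | $b$ | $b/\log\tau$ | $1/\tau$ | $2/3$ |

For small $\delta$, the template has balanced classes and no ties. Its Bayes error under $Q^\circ$ is at most $c\delta+b/\tau<\delta$. The three terms of (2) satisfy
$$\begin{aligned}
H_{Q^\circ}(Y\mid X)&\ge(1-b)H_{\rm b}(c\delta)=(c+o(1))\delta\tau,\\
\mathbb E_{P^\circ}[-\log Q^\circ(Y\mid X)]&\le-\log(1-c\delta)+\delta^2\log\frac1{c\delta}+b=o(\delta\tau),\\
J(P^\circ_X,Q^\circ_X)&\le b\log\log\tau+O(b^2)=(c^2+o(1))\delta\tau .
\end{aligned}$$
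Thus $\Gamma\ge(c-c^2-o(1))\delta\tau$, which is positive for small $\delta$.

On the rare type, $P^\circ$ predicts the label different from $S$. Hence $\operatorname{err}_{Q^\circ}(P^\circ)\ge b(1-1/\tau)$. By Theorem 3 and Lemma 9, the supremum over each family in Theorem 5 is at least this value. Letting $\delta\to0$ and then $c\uparrow1$ proves the theorem. ∎

### E.3 Proof of Corollary 8

Take as data distribution the causal merge built in Appendix C from the template in E.1. For $k=m$, Theorem 5 applies. For $k\ge m+1$, the merges coincide by Remark 4.

Now let $k<m$. By C.4, $Y$ is independent of any $m-2$ covariates, since such a set either omits a key or consists of the keys alone. Let $w$ solve the first causal step for $\mathsf{Mar}_k$. As $k-1\le m-2$, the product $w(x)P_Y(y)$ satisfies all the constraints.

Every feasible distribution satisfies $H(Y\mid X)\le H(P_Y)$ and $H(X,Y)\le H(w)+H(P_Y)$. The product attains both bounds, so it is both the causal and the anticausal merge. ∎
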